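# The matrix-vector complexity of kernel machines on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernels on graphs are matrix functions of the Laplacian. Block Krylov methods calculate a kernel predictor from $N$ labels with $mN$ matrix-vector products, where $m$ is the cost of one kernel column. In this work, we determine how many products are really needed for completely monotone kernels. We construct a deterministic multilevel Krylov method that preserves positive definiteness and stores only a few vectors of full length. For variational splines of order $s\ge1$, it replaces the factor $N$ by $N^{1-1/s}$. Up to logarithmic factors and the cost of one column, the method is optimal among all randomized algorithms that work for every symmetric matrix. We also settle the question for algorithms that exploit the nonnegativity of the edge weights. Their complexity is $\min\{N,\rho^{1/3}\}$ up to logarithmic factors, with an explicit parameter $\rho$ of the kernel.

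## 1. Introduction

A kernel machine on a graph extends labels given at $N$ nodes to all $n$ nodes. Its kernel is usually a function $\phi(L)$ of a Laplacian $L$ with spectrum in $[0,\Lambda]$, such as the diffusion kernel $e^{-tL}$ [12] or the variational spline kernel $(\epsilon I+L)^{-s}$ [15]. On a large graph, the basic affordable operation is the matrix-vector product (MV) with $L$.

Erb [8] compared five block Krylov methods for this task. They differ in memory demand, in speed of convergence, and in whether they preserve positive definiteness. All of them approximate $N$ kernel columns by polynomials of some degree $m$, and so all of them cost $mN$ MVs. Alternatively, one can iterate on the collocation system, or on the inverse kernel if $1/\phi$ is a polynomial (see, e.g., [17]). For spline interpolation of integer order $s$ and $\tau=\Lambda/\epsilon$, these approaches combined with conjugate gradients (CG) guarantee about $\min\{N\sqrt\tau,\tau^{s/2}\}$ MVs. Lower bounds are known for linear systems and for one product $\phi(L)x$ [4, 7]. We know of none that describes the role of $N$.

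In this work, we prove matching upper and lower bounds for the predictor itself. For spline interpolation of any real order $s\ge1$, the optimal number of MVs is, up to logarithmic factors,
$$\min\{N^{1-1/s}\sqrt\tau,\ \tau^{s/2}\}$$
if only the symmetry and the spectral interval of $L$ are known. It is
$$\min\{N,\ \tau^{(s-1)/3}\}$$
if the edge weights are also known to be nonnegative. Both expressions are special cases of formulas for general completely monotone kernels.

In Section 3, we attain the first bound by a multilevel Krylov method. Shifting the argument of $\phi$ shortens the range of the kernel and lowers the required polynomial degree. We therefore assemble only a strongly shifted collocation matrix, and connect it to the true one by a chain of preconditioners. The recursion is the algebraic multilevel iteration of Axelsson and Vassilevski [3], applied to kernels instead of grids. Related ideas are mass preconditioning [10], recursive inner-outer iterations [5] and gradient sliding [13].

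In Section 4, we attain the second bound by first learning an approximation of the graph. Jambulapati, Li, Musco, Shiragur, Sidford and Tian [11] showed that Laplacians and M-matrices can be recovered to spectral accuracy $\eta$ from a number of MVs that is polynomial in $1/\eta$ and in logarithms. With rational approximation and CG, this leads to about $\min\{N,\tau^{s/2}\}$ MVs for splines. We obtain the sharp recovery cost $\eta^{-2}$, and show how to precondition the collocation matrix with the recovered graph.

The lower bounds are proved in Section 5, and the resulting costs are compared in Section 6. We begin by fixing the setting.

## 2. Kernel Machines on Graphs and their Cost

### 2.1 Laplacians, Kernels and Predictors

Let $\mathcal S$ be the set of real symmetric $n\times n$ matrices with spectrum in $[0,\Lambda]$, where $n\ge2$. Let $\mathcal L\subset\mathcal S$ consist of those with nonpositive off-diagonal entries. The set $\mathcal L$ is the class of graph Laplacians used in [8], while the error estimates of [8] hold on all of $\mathcal S$.

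We assume that $\phi$ is completely monotone, in the form
$$\phi(\lambda)=\int_{[0,\infty)} e^{-t\lambda}\,d\nu(t),$$
where $\nu\neq0$ is a positive measure with finite mass and finite first moment. This covers the diffusion kernels, the spline kernels and their positive combinations.

Let $\gamma\ge0$ be the regularization parameter, and put $f=\phi+\gamma N$. The function $f$ is positive, nonincreasing and log-convex on $[0,\infty)$, and $|f'|\le|\phi'(0)|$ there. Both $\phi$ and $f$ are analytic and bounded by $f(0)$ in the right half-plane.

Let $E_W\in\mathbb R^{n\times N}$ contain the unit vectors of the labelled nodes $W$. For labels $b\in\mathbb R^N$, the collocation matrix and the regularized least squares predictor are
$$A=E_W^*f(L)E_W,\qquad y=\phi(L)E_WA^{-1}b .$$

### 2.2 Counting Matrix-Vector Products

An algorithm knows $n,\Lambda,\phi,\gamma,W$ and $b$, and accesses $L$ only by MVs. It may be adaptive and randomized, and it works in exact arithmetic. It *succeeds* if its output satisfies $\|\tilde y-y\|\le\delta\|b\|$. Unmarked norms are Euclidean or spectral norms.

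We write $\mathrm{MV}(\mathcal S)$ for the least number of MVs with which some algorithm succeeds with probability at least $2/3$ for every $L\in\mathcal S$, every $W$ of size $N$ and every $b$. We define $\mathrm{MV}(\mathcal L)$ in the same way.

The letters $c,C$ denote positive absolute constants. Two further absolute constants, a small $\delta_0$ and a large $\omega\ge4$, are fixed in Section 5. We always assume $\delta\le\delta_0$, and set
$$\kappa=\frac{f(0)}{f(\Lambda)},\qquad \Delta=\frac{\delta f(\Lambda)}{16\kappa},\qquad \ell=\log\Big(\frac n\delta\Big(2+\frac{\Lambda|\phi'(0)|}{f(\Lambda)}\Big)\Big).$$
Then $\ell\ge2$ and $\log\kappa\le\ell$. Hence log-convexity gives
$$f((1-\theta)\mu)\le f(0)^\theta f(\mu)^{1-\theta}\le e f(\mu)\qquad(0\le\theta\le1/\ell,\ 0\le\mu\le\Lambda).\tag{1}$$

Let $m\ge1$ be minimal such that a polynomial $p$ of degree at most $m$ satisfies $|p-\phi|\le\Delta$ on $[0,\Lambda]$. This is the polynomial cost of one kernel column. The two quantities that govern the predictor are
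$$\chi=\max_{\substack{0<\mu\le\Lambda\\ f(\mu)\le f(0)/\omega}}\sqrt{\frac\Lambda\mu}\,\min\Big\{N,\sqrt{\frac{f(0)}{f(\mu)}}\Big\},\qquad 
\rho=\sup_{0<\lambda\le\mu\le\Lambda}\frac{\lambda f(\lambda)}{\mu f(\mu)} .$$
We put $\chi=0$ if no $\mu$ is admissible. Note that $1\le\rho\le\kappa$.

The following lemma is a non-asymptotic form of [8, Theorem 5.1].

**Lemma 2.1.** *Let $\tilde K$ be symmetric with $\|\tilde K-\phi(L)\|\le\Delta$, and put $\tilde A=E_W^*\tilde KE_W+\gamma NI$. Then $\frac12A\preceq\tilde A\preceq2A$. If $\|\tilde c-\tilde A^{-1}b\|\le\delta\|b\|/(4f(0))$, then $\|\tilde KE_W\tilde c-y\|\le\delta\|b\|$. Preconditioned CG finds such a $\tilde c$ in $O(\ell\sqrt k)$ steps, where $k$ is the preconditioned condition number.*

*Proof.* The first claim follows from $A\succeq f(\Lambda)I$. It gives $\|\tilde A^{-1}-A^{-1}\|\le2\Delta/f(\Lambda)^2$. Since $\|\tilde K\|\le2f(0)$, the error divided by $\|b\|$ is at most
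$$\frac\delta2+\frac{4f(0)\Delta}{f(\Lambda)^2}+\frac{\Delta}{f(\Lambda)}\le\delta .$$
The last claim is the standard CG estimate, because the spectrum of $\tilde A$ lies in $[f(\Lambda)/2,2f(0)]$. ∎

### 2.3 Gaussian Matrices

We use three known facts on a $j\times k$ matrix $G$ with independent standard normal entries; see [6, Theorem II.13] and [9, Section 10 and Appendix A].

- **(G1)** If $j\le k$, all singular values of $G$ are within $\sqrt j+u$ of $\sqrt k$, with probability at least $1-2e^{-u^2/2}$.
- **(G2)** If $j=k$, then $\mathbb P(\|G^{-1}\|\ge u\sqrt k)\le C/u$. If $j\le k-2$, then $\mathbb E\operatorname{tr}(GG^*)^{-1}=j/(k-j-1)$.
- **(G3)** For a fixed matrix $D$, we have $\mathbb E\|GD\|\le\sqrt j\,\|D\|+\|D\|_F$.

A fourth fact is elementary.

- **(G4)** If $G$ is square and $v$ is a fixed unit vector, then $G^{-1}v$ is rotation invariant, and $1/\|G^{-1}v\|$ is distributed as the modulus of a standard normal variable.

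Indeed, $1/\|G^{-1}e_1\|$ is the distance of the first row of $G$ from the span of the other rows.

## 3. A multilevel Krylov method for kernel predictors

In this section, $L$ is any matrix in $\mathcal S$.

### 3.1 Shifted kernels

Let $J$ be the largest integer with $2^J\le\min\{N,\sqrt\kappa\}$. Choose shifts $0=\mu_0<\dots<\mu_J\le\Lambda$ with $f(\mu_j)=4^{-j}f(0)$, and put
$$g_j(\lambda)=f(\lambda+\mu_j)+f(\Lambda),\qquad \zeta=\frac1{4J+4}.$$
Consecutive functions $g_j$ are comparable, and their approximation gets cheaper as the shift grows.

**Lemma 3.1.** *On $[0,\Lambda]$ we have $f\le g_0\le2f$ and $g_{j+1}\le g_j\le4g_{j+1}$. Moreover, there are polynomials $p_j$ with $e^{-\zeta}g_j\le p_j\le e^\zeta g_j$ on $[0,\Lambda]$, whose degrees satisfy $m_0\le m$ and $m_j\le C\ell\sqrt{\Lambda/\mu_j}$ for $j\ge1$.*

*Proof.* By log-convexity, the quotient $f(\lambda+\mu_j)/f(\lambda+\mu_{j+1})$ is nonincreasing in $\lambda$. It equals $4$ at $\lambda=0$, and it is at least $1$. Together with $f\ge f(\Lambda)$ on $[0,\Lambda]$, this proves the inequalities.

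For the polynomials, a uniform error of $\zeta f(\Lambda)/2$ suffices. Since $\kappa\ge4^J\ge J+1$, we can take $p_0=p+\gamma N+f(\Lambda)$.

For $j\ge1$, the function $g_j$ is analytic and bounded by $2f(0)$ in $\operatorname{Re}z>-\mu_j$. This half-plane contains the open Bernstein ellipse of $[0,\Lambda]$ with parameter $r=1+2\sqrt{\mu_j/\Lambda}$. Chebyshev interpolation of degree $k$ therefore has error at most $8f(0)r^{-k}/(r-1)$ [16, Theorem 8.2]. Finally, $\frac34f(0)\le\mu_j|\phi'(0)|$ shows that $\log(\Lambda/\mu_j)\le C\ell$. This gives the degree bound. ∎

### 3.2 The multilevel cycle

Put $A_j=E_W^*p_j(L)E_W$. These matrices are positive definite, and Lemma 3.1 gives
$$e^{-2\zeta}A_{j+1}\preceq A_j\preceq4e^{2\zeta}A_{j+1}.\tag{2}$$
By the Chebyshev recurrence, the product of $A_j$ with one vector costs $m_j$ MVs. We take $\tilde K=p(L)$ in Lemma 2.1.

> **Algorithm 1: Multilevel Krylov method for the kernel predictor**
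>
> 1. If $N\le\sqrt\kappa$, assemble and factorize $A_J$, and set $B_J=A_J^{-1}$. Otherwise, set $B_J=e^\zeta f(\Lambda)^{-1}I$. Put $k_J=9$.
> 2. For $j=J-1,\dots,0$, put $t_j=4e^{4\zeta}k_{j+1}$ and $k_j=(1+t_j)^2/(4t_j)$. Define, without assembling them,
> $$D_j=e^{2\zeta}B_{j+1},\qquad B_j=t_j^{-1}\big((1+t_j)D_j-D_jA_jD_j\big).$$
> 3. Calculate $\tilde c\approx\tilde A^{-1}b$ by CG with the preconditioner $B_0$.
> 4. **Return** $\tilde y=p(L)E_W\tilde c$.

Each level loses a factor of about $4$ in the condition number, and the quadratic step recovers this factor. The losses therefore accumulate only additively.

**Lemma 3.2.** *Every $B_j$ is symmetric positive definite, the spectrum of $B_jA_j$ lies in $[1,k_j]$, and $k_0\le e(J+9)$.*

*Proof.* For $j=J$, the claim is clear if $N\le\sqrt\kappa$. Otherwise $\kappa<4^{J+1}$, so that $f(\Lambda)\le g_J\le5f(\Lambda)$. The spectrum then lies in $[1,5e^{2\zeta}]\subset[1,9]$.

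Assume the claim for $j+1$. By (2), the spectrum of $D_jA_j$ lies in $[1,t_j]$. The matrix $B_jA_j$ is obtained from $D_jA_j$ by the polynomial $x(1+t_j-x)/t_j$, which maps $[1,t_j]$ onto $[1,k_j]$. Since $B_j$ is symmetric and $A_j$ is positive definite, $B_j$ is positive definite as well.

Finally, $k_j\le t_j/4+1=e^{4\zeta}k_{j+1}+1$ and $4\zeta J\le1$ give the bound on $k_0$. ∎

**Theorem 3.3.** *Algorithm 1 succeeds for every $L\in\mathcal S$ with at most $C\ell^{7/2}(m+\chi)$ MVs.*

*Proof.* By Lemmas 2.1 and 3.1, the matrices $\tilde A$ and $A_0$ agree up to constant factors in the Loewner order. By Lemma 3.2 and $J=O(\ell)$, CG needs $O(\ell^{3/2})$ steps.

One application of $B_j$ uses one product with $A_j$ and two applications of $B_{j+1}$. A CG step thus costs at most $m+\sum_{j<J}2^jm_j$ MVs. If $A_J$ is assembled, this costs $Nm_J\le2^{J+1}m_J$ MVs. By Lemma 3.1, it remains to show that
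$$2^j\sqrt{\Lambda/\mu_j}\le C(m+\chi)\qquad(1\le j\le J).$$

If $4^j\ge\omega$, the left side is at most $\chi$, because $2^j=\sqrt{f(0)/f(\mu_j)}\le N$.

If $4^j<\omega$, we use Markov's inequality for polynomials. The polynomial $p+\gamma N$ is bounded by $2f(0)$ on $[0,\Lambda]$, so its derivative is bounded there by $4m^2f(0)/\Lambda$. It decreases by at least $f(0)/2$ between $0$ and $\mu_j$. Hence $\Lambda/\mu_j\le8m^2$, and the left side is at most $\sqrt{8\omega}\,m$. ∎

## 4. Calculating kernel predictors with a recovered Laplacian

We now assume $L\in\mathcal L$. We learn a spectral approximation of $L$, and use it both to apply the kernel and to precondition the collocation matrix.

### 4.1 Recovering the Laplacian

Let $\mathcal M$ be the cone of positive definite matrices with nonpositive off-diagonal entries, and write
$$\operatorname{dist}(M,X)=\|X^{-1/2}(M-X)X^{-1/2}\|.$$

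Every $X\in\mathcal M$ is a sum of matrices $vv^*$ in which $v$ has at most two nonzero entries. Indeed, $X^{-1}$ is entrywise nonnegative, so $u=X^{-1}\mathbf 1$ is positive. Then $\operatorname{diag}(u)X\operatorname{diag}(u)$ has positive row sums, and is thus a standard Laplacian plus a positive diagonal matrix.

As in [11], we combine matrix multiplicative weights [2], Gaussian sketches and a homotopy in the shift. To reach the cost $\eta^{-2}$, we confine all iterates to an $\eta$-neighbourhood of the current approximation. The number of rounds is then independent of $\eta$.

**Lemma 4.1.** *Let $M\in\mathcal M$ be accessible by MVs, and let $X_0\in\mathcal M$ be known, with $\operatorname{dist}(M,X_0)\le\eta\le1/2$. With probability at least $1-\beta$, we can find $\bar X\in\mathcal M$ with $\operatorname{dist}(M,\bar X)\le\eta/8$ from $O(\eta^{-2}\log^3(n/(\eta\beta)))$ MVs.*

*Proof.* The set $\mathcal C=\{X\in\mathcal M:\operatorname{dist}(X,X_0)\le\eta\}$ is known, compact and convex, and it contains $M$. For $X\in\mathcal C$, the matrix
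$$R(X)=\frac1{2\eta}X_0^{-1/2}(X-M)X_0^{-1/2}$$
has norm at most $1$. Put $\alpha=1/100$, $\xi=\alpha\eta/2$ and $r=\lceil\alpha^{-2}\log(2n)\rceil$. We choose $X_1,\dots,X_r\in\mathcal C$ successively. After $j$ choices, let
$$S_j=\alpha\sum_{i=1}^jR(X_i),\qquad \Phi_j=\operatorname{tr}(e^{S_j}+e^{-S_j}),\qquad Y_\pm=X_0^{-1/2}e^{\pm S_j}X_0^{-1/2}.$$
A product with $S_j$ costs one MV.

Let $h$ be a Taylor polynomial of $e^{x/2}$ with $|h(x)^2e^{-x}-1|\le\xi/3$ for $|x|\le\alpha r$. A degree of $O(\log(n/\eta))$ suffices. Draw a new $n\times k$ matrix $\Omega$ with independent $\mathcal N(0,1/k)$ entries, where $k=\lceil C\xi^{-2}\log(n/\beta)\rceil$, and calculate
$$Z_\pm=X_0^{-1/2}h(\pm S_j)\Omega .$$

Apply (G1) to the images of the $\binom n2$ coordinate planes under $h(\pm S_j)X_0^{-1/2}$. With probability at least $1-\beta/r$, all vectors $v$ with at most two nonzero entries satisfy
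$$\big|\,\|Z_\pm^*v\|^2-v^*Y_\pm v\,\big|\le\xi\,v^*Y_\pm v .$$
By the decomposition above, the known linear function $X\mapsto\operatorname{tr}((Z_+Z_+^*-Z_-Z_-^*)X)$ then differs on $\mathcal C$ from $\operatorname{tr}((Y_+-Y_-)X)$ by at most
$$\xi\operatorname{tr}((Y_++Y_-)X)\le\tfrac32\xi\Phi_j .$$

Let $X_{j+1}$ minimize the known function over $\mathcal C$. Comparison with $M\in\mathcal C$ gives
$$\operatorname{tr}\big((e^{S_j}-e^{-S_j})R(X_{j+1})\big)\le\frac{3\xi}{2\eta}\Phi_j\le\alpha\Phi_j .$$
The Golden–Thompson inequality and the bound $e^{\pm\alpha R}\preceq(1+\alpha^2)I\pm\alpha R$ now yield $\Phi_{j+1}\le(1+2\alpha^2)\Phi_j$. Therefore
$$\|S_r\|\le\log\Phi_r\le\log(2n)+2\alpha^2r\le3\alpha^2r .$$

The average $\bar X\in\mathcal C$ of $X_1,\dots,X_r$ thus satisfies $\|R(\bar X)\|\le3\alpha$. Since $X_0\preceq2\bar X$, we obtain $\operatorname{dist}(M,\bar X)\le12\alpha\eta\le\eta/8$. The total cost is $O(rk\deg h)$ MVs. ∎

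For the rest of this section, put
$$\lambda_0=\min\Big\{\Lambda,\frac{\Delta}{2|\phi'(0)|}\Big\},\qquad M=L+\lambda_0I .$$
Then $\|\phi(M)-\phi(L)\|\le\Delta/2$ and $\log(\Lambda/\lambda_0)=O(\ell)$.

**Proposition 4.2.** *Let $e^{-\ell}/4\le\eta\le1/4$. With probability at least $2/3$, we can find $X\in\mathcal M$ with $\operatorname{dist}(M,X)\le\eta$ from $O(\ell^4\eta^{-2})$ MVs.*

*Proof.* For $\lambda=2\Lambda$, the matrix $L+\lambda I$ is within distance $1/2$ of $2\Lambda I$. Lemma 4.1 reduces the distance to $1/16$. If we now replace $\lambda$ by $\max\{\frac34\lambda,\lambda_0\}$, the distance is again at most $1/2$. After $O(\ell)$ such steps we reach $\lambda_0$.

Another $O(\ell)$ applications of the lemma, with geometrically increasing costs, give the accuracy $\eta$. We use $\beta=c/\ell$ throughout. ∎

We fix such an $X$. The spectra of $M$ and $X$ both lie in $\mathcal I=[\lambda_0/2,4\Lambda]$.

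### 4.2 Applying the kernel

The next step is a standard rational approximation, with $X$ as a preconditioner for the resolvents.

**Lemma 4.3.** *There is a real symmetric matrix $\tilde K$ with $\|\tilde K-\phi(L)\|\le\Delta$ that can be applied to a vector with $O(\ell^3)$ MVs.*

*Proof.* Let $\Gamma$ be the boundary of $\{\lambda_0/4\le|z|\le8\Lambda,\ |\arg z|\le\pi/4\}$. Then
$$|z-\lambda|\ge\tfrac12\max\{|z|,\lambda\}\qquad(z\in\Gamma,\ \lambda\in\mathcal I).\tag{3}$$
Split $\Gamma$ into $O(\ell)$ arcs, the $j$-th of which contains a point $z_j$ and has length at most $|z_j|/4$. On this arc, expand the Cauchy kernel as
$$\frac1{z-\lambda}=\sum_{k\ge0}\frac{(z_j-z)^k}{(z_j-\lambda)^{k+1}}.$$
Cauchy's formula then gives, for $\lambda\in\mathcal I$,
$$\phi(\lambda)=\sum_j\sum_{k\ge0}c_{jk}\,r_j(\lambda)^{k+1},\qquad r_j(\lambda)=\frac{|z_j|/2}{z_j-\lambda},$$
where $|r_j|\le1$ and $|c_{jk}|\le2^{-k}f(0)$. To approximate $\phi(M)$ within $\Delta/2$, it therefore suffices to keep $O(\ell)$ values of $k$ and to know each $r_j(M)$ up to an error $e^{-C\ell}$.

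For the latter, we truncate the series
$$(zI-M)^{-1}=\sum_{i\ge0}\big[(zI-X)^{-1}(M-X)\big]^i(zI-X)^{-1}.$$
After conjugation with $X^{1/2}$, the matrix in brackets has norm at most $2\eta\le1/2$, by (3). Since $X$ has condition number $e^{O(\ell)}$, we need only $O(\ell)$ terms.

Every term of this series is complex symmetric. We take for $\tilde K$ the real part of the resulting approximation of $\phi(M)$. There are $O(\ell)$ arcs, $O(\ell)$ powers per arc, and $O(\ell)$ MVs per power. ∎

### 4.3 Preconditioning the collocation matrix

The matrices $f(M)$ and $f(X)$ need not be comparable, since the error in $X$ mixes low and high frequencies. We enlarge $f$ just enough to absorb this mixing. Put
$$f_*(\lambda)=f(\min\{\lambda,\Lambda\}),\qquad \psi(\mu)=\sup_{0<u\le1}u f_*(u\mu),\qquad g=\max\{f_*,\eta^2\psi\}.$$
The function $\psi$ is nonincreasing, $\mu\psi(\mu)$ is nondecreasing, and $f_*\le\psi\le\rho f_*$. With (1) and $\theta=1/\ell$, it follows that $g$ is nonincreasing and that, for $0<\lambda\le\mu$,
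$$f_*\le g\le\max\{1,\eta^2\rho\}f_*,\qquad g((1-\theta)\mu)\le e\,g(\mu),\qquad \eta^2\lambda g(\lambda)\le\mu g(\mu).\tag{4}$$

**Lemma 4.4.** *We have $g(M)\preceq C\ell^6g(X)$ and $g(X)\preceq C\ell^6g(M)$.*

*Proof.* We use the Sylvester equation argument of relative perturbation theory [14]. It only needs the bound $\|M^{-1/2}(M-X)X^{-1/2}\|\le2\eta$, which is symmetric in $M$ and $X$. So it suffices to prove the first inequality.

Cover $\mathcal I$ by $O(\ell^2)$ intervals $[t_i,t_{i+1})$ with $t_i=(1-\theta)t_{i+1}$. Let $P_i$ and $Q_i$ be the corresponding spectral projectors of $M$ and $X$. Then
$$\|P_i\,g(M)^{1/2}g(X)^{-1/2}Q_j\|\le\sqrt{\frac{g(t_i)}{g(t_{j+1})}}\;\|P_iQ_j\|.\tag{5}$$
If $j\le i+1$, the right side is at most $e$, by (4).

If $j\ge i+2$, the identity $P_iQ_jX-MP_iQ_j=P_i(X-M)Q_j$ gives
$$(t_j-t_{i+1})\|P_iQ_j\|\le2\eta\sqrt{t_{i+1}t_{j+1}} .$$
As $t_j-t_{i+1}\ge\theta t_j$, we get $\|P_iQ_j\|\le C\ell\eta\sqrt{t_i/t_{j+1}}$. By the last inequality in (4), the right side of (5) is then at most $C\ell$.

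There are $O(\ell^2)$ block rows and block columns. Hence $\|g(M)^{1/2}g(X)^{-1/2}\|\le C\ell^3$. ∎

**Theorem 4.5.** *We have $\mathrm{MV}(\mathcal L)\le C\ell^{10}\min\{N,\rho^{1/3}\}$.*

*Proof.* If $N\le\rho^{1/3}$, we take $\eta=1/4$ and calculate all columns of $\tilde KE_W$. This costs $O(\ell^4+N\ell^3)$ MVs, and Lemma 2.1 applies.

Otherwise, we take $\eta=\rho^{-1/6}/4$, so that the recovery costs $O(\ell^4\rho^{1/3})$ MVs. The matrix $E_W^*g(X)E_W$ is then known without further MVs.

Since $\lambda_0|\phi'(0)|\le f(\Lambda)$, we have $f_*(M)\preceq f(L)\preceq2f_*(M)$. By (4) and Lemmas 2.1 and 4.4, the matrix $E_W^*g(X)E_W$ preconditions $\tilde A$ with condition number $O(\ell^{12}\rho^{2/3})$. Thus CG needs $O(\ell^7\rho^{1/3})$ steps, each costing $O(\ell^3)$ MVs. ∎

## 5. Lower bounds

In both lower bounds, the predictor reveals the solution of a Gaussian linear system.

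### 5.1 Two auxiliary results

The first lemma uses the hidden random matrix method; see [4] and [7, Section 3]. We need a bound that is linear in the dimension and holds at constant forward error, so we include a proof.

**Lemma 5.1.** *There is an absolute constant $c_0>0$ with the following property. Let $G$ be a standard Gaussian $q\times q$ matrix with $q\ge1/c_0$, and let $v\ne0$ be fixed. An algorithm using at most $c_0q$ products with $G$ or $G^*$ finds $G^{-1}v$ to relative error $1/200$ with probability at most $1/5$.*

*Proof.* We may assume that the algorithm is deterministic and that $\|v\|=1$. We reveal additional information so that, after $i$ products, there are a known vector $v_i$, a known matrix $P_i$ with orthonormal rows, and a square matrix $G_i$ of order $d=q-i$, with these properties:

- Given all revealed information, $G_i$ is standard Gaussian.
- Each product with $G$ or $G^*$ reduces to one product with $G_i$ or $G_i^*$.
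- $P_iG^{-1}v=G_i^{-1}v_i$.

We start with $G_0=G$, $v_0=v$ and $P_0=I$. Suppose the next product is $G_iu$, with $\|u\|=1$. Choose orthonormal bases of the domain and the range that begin with $u$ and $G_iu/\|G_iu\|$, and reveal the first row in these bases. For a product $G_i^*u$, do the same for $G_i^*$. In the two cases, $G_i$ takes the form
$$\begin{pmatrix}r&h^*\\0&G_{i+1}\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}r&0\\h&G_{i+1}\end{pmatrix}.$$
By rotation invariance, $h$ and $G_{i+1}$ are standard Gaussian, and $r$ is the norm of a standard Gaussian vector in $\mathbb R^d$. These three are independent of each other and of the bases.

Write $v_i=(a,w)$ in the basis of the range. The three properties persist with $v_{i+1}=w$ in the first case and $v_{i+1}=w-ah/r$ in the second. We claim that, conditionally on the past,
$$\mathbb E\|v_{i+1}\|\ge(1-3/d)\|v_i\|,\qquad\mathbb E\|v_{i+1}\|^2\le(1+3/d)\|v_i\|^2.\tag{6}$$

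In the first case, the first basis vector of the range is uniformly distributed. So $\mathbb E\|w\|^2=(1-1/d)\|v_i\|^2$, and (6) follows from $\|w\|\le\|v_i\|$.

In the second case, $(a,w)$ is determined by the past, and
$$\mathbb E\|v_{i+1}\|^2=\|w\|^2+a^2\,\frac{d-1}{d-2}.$$
Split $h$ into a component along $w$ and an orthogonal component $h'$ of dimension $d-2$. We have $\mathbb E\|h'\|\ge\sqrt{d-3}$ and $\mathbb E\,r^{-1}\ge d^{-1/2}$. Jensen's inequality for the norm of $\mathbb R^2$ thus gives
$$\mathbb E\|v_{i+1}\|\ge\Big(\|w\|^2+a^2\,\frac{d-3}d\Big)^{1/2}.$$
This proves (6).

After $k\le c_0q$ products, (6) implies $\mathbb E(\|v_k\|-1)^2=O(c_0)$. Let $\tilde x$ be the output. For small $c_0$, this bound and (G4) give the following events, with the stated lower bounds on their probabilities:

- $\|v_k\|\ge1/2$, with probability $0.97$.
- $\|G_k^{-1}v_k\|\ge\|v_k\|/2$, with probability $0.95$.
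- $\|P_k\tilde x-G_k^{-1}v_k\|\ge\|G_k^{-1}v_k\|/2$, with probability $0.97$. Here we use that $G_k^{-1}v_k$ has a uniform direction given $P_k\tilde x$.
- $\|G^{-1}v\|\le20$, with probability $0.96$.

Hence $\|\tilde x-G^{-1}v\|\ge1/8\ge\|G^{-1}v\|/160$ with probability at least $0.85$. ∎

The second lemma shows that a spectral gap forces the predictor to be close to a band-limited interpolant. We list the nodes of $W$ first, and denote the other nodes by $U$.

**Lemma 5.2.** *Let $\mathcal V=\{(v,Tv):v\in\mathbb R^W\}$ be an invariant subspace of $L$. Suppose that the eigenvalues of $L$ are at most $\lambda$ on $\mathcal V$ and at least $\mu$ on $\mathcal V^\perp$. Then*
$$\|y_U-Tb\|\le\sqrt{\frac{f(\mu)}{f(\lambda)}}\,(1+\|T\|)\,(\|b\|+\|Tb\|).$$

*Proof.* The vector $z=f(L)E_WA^{-1}b$ equals $(b,y_U)$. It minimizes $z^*f(L)^{-1}z$ under the constraint $z_W=b$. Let $\Pi$ be the orthogonal projector onto $\mathcal V^\perp$. Comparison with $(b,Tb)\in\mathcal V$ gives
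$$\frac{\|\Pi z\|^2}{f(\mu)}\le z^*f(L)^{-1}z\le\frac{\|b\|^2+\|Tb\|^2}{f(\lambda)} .$$
The matrix $[-T,\ I]$ vanishes on $\mathcal V$, so $y_U-Tb=[-T,\ I]\,\Pi z$. This proves the claim. ∎

The instances below may have fewer than $n$ nodes and fewer than $N$ labels. We pad them with isolated nodes and zero labels, keeping $f$ fixed. This does not affect the predictor on the original nodes.

### 5.2 Symmetric matrices

Let $1\le r\le q$. Let $F\in\mathbb R^{q\times r}$ and $G\in\mathbb R^{q\times q}$ be independent standard Gaussian matrices, and put
$$\beta=\sqrt{r/q},\qquad H=[\beta F,\ G],\qquad T=-\beta G^{-1}F .$$
The null space of $H$ is $\{(v,Tv):v\in\mathbb R^r\}$. The scaling $\beta$ keeps $T$ small without closing the spectral gap above this null space.

**Lemma 5.3.** *There are absolute constants $0<c_1\le1\le C_1$ such that the following holds with probability at least $0.9$. All nonzero eigenvalues of $L_0=\Lambda H^*H/(C_1q)$ lie in $[(c_1r/q)^2\Lambda,\Lambda]$, and we have $\|T\|\le C_1r$ and $\|Te_1\|\ge c_1$.*

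*Proof.* We use a bounded number of estimates. By the choice of constants, each holds with probability as close to $1$ as we wish.

Let $s_1\le\dots\le s_q$ be the singular values of $G$. For $2\le k<q$, apply (G2) to the first $q-k$ rows of $G$. Cauchy interlacing then gives
$$\mathbb E\sum_{i>k}s_i^{-2}\le\frac{q-k}{k-1}.\tag{7}$$
The case $k=2$ and (G2) give $\|G^{-1}\|_F^2\le Cq$. Hence $\|T\|\le\|T\|_F\le C\beta\sqrt{rq}=Cr$. By (G4) we have $\|Te_1\|\ge c\beta\|Fe_1\|\ge c$, and by (G1) we have $\|H\|^2\le Cq$.

It remains to show that $HH^*\succeq c\,(r^2/q)I$. If $r$ is bounded by a constant, this follows from (G2). Otherwise, let $k=\lfloor r/8\rfloor$. By (7), we have $\sum_{i>k}s_i^{-2}\le Cq/r$, and therefore $s_{2k}^{-2}\le Cq/r^2$.

In a basis of left singular vectors of $G$, write $GG^*=\operatorname{diag}(\Sigma_0^2,\Sigma_1^2)$, where $\Sigma_0$ contains the $2k$ smallest singular values. Then
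$$\|\Sigma_1^{-1}\|\le C\sqrt q/r,\qquad\|\Sigma_1^{-1}\|_F\le C/\beta .$$
Split the rows of $F$ accordingly into $F_0$ and $F_1$. These are still standard Gaussian and independent of $G$. By (G1) and (G3),
$$\|F_0^*u_0\|\ge\tfrac14\sqrt r\,\|u_0\|\quad\text{for all }u_0,\qquad\|F_1^*\Sigma_1^{-1}\|\le C/\beta .$$

Now let $u=(u_0,u_1)$ satisfy $\|H^*u\|\le1$. Then $\|\Sigma_1u_1\|\le1$, so $\|u_1\|\le C\sqrt q/r$. Moreover,
$$\tfrac14\sqrt r\,\|u_0\|\le\|F^*u\|+\|F_1^*u_1\|\le C/\beta,$$
so $\|u_0\|\le C\sqrt q/r$ as well. ∎

**Theorem 5.4.** *If $n\ge N+\chi$, then $\mathrm{MV}(\mathcal S)\ge\lfloor c\chi/\log\ell\rfloor$.*

*Proof.* We may assume $\chi>0$. Let $\mu$ attain the maximum in the definition of $\chi$, and put
$$r=\min\Big\{N,\Big\lfloor\sqrt{\frac{f(0)}{\omega f(\mu)}}\Big\rfloor\Big\}\ge1,\qquad q=\max\Big\{r,\Big\lfloor c_1r\sqrt{\frac\Lambda\mu}\Big\rfloor\Big\}.$$
Then $c\,\omega^{-1/2}\chi\le q\le\chi$. If $q<1/c_0$, the claim is trivial, so assume $q\ge1/c_0$. We label the first $r$ nodes, take $b=e_1$, and consider the event of Lemma 5.3.

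If $c_1\sqrt{\Lambda/\mu}\ge1$, we take $L=L_0$. Its nonzero eigenvalues are at least $\mu$.

Otherwise $q=r$, and we take $L=\Lambda\big(I-(I-L_0/\Lambda)^k\big)$. For a suitable $k=O(\log\ell)$, its nonzero eigenvalues are at least $(1-1/\ell)\Lambda$.

In both cases, $L$ belongs to $\mathcal S$ and has the same null space as $H$. By (1), we have $f\le ef(\mu)\le ef(0)/(\omega r^2)$ on its nonzero spectrum. Lemma 5.2 with $\lambda=0$ gives
$$\|y_U-Te_1\|\le C\omega^{-1/2}\|Te_1\|,$$
where $C$ does not depend on $\omega$. We fix $\omega$ so that $C\omega^{-1/2}\le1/400$, and we fix $\delta_0=c_1/1000$.

A successful algorithm then yields $Te_1=-\beta G^{-1}Fe_1$ to relative error $1/200$. This happens with probability at least $0.9\cdot\frac23>\frac15$. Given $F$, each MV with $L$ can be simulated by $O(\log\ell)$ products with $G$ and $G^*$. Lemma 5.1, applied conditionally on $F$, shows that at least $cq/\log\ell$ MVs are needed. ∎

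### 5.3 Graph Laplacians

**Theorem 5.5.** *If $n\ge2N$, then $\mathrm{MV}(\mathcal L)\ge\lfloor c\min\{N,(\rho/\ell^2)^{1/3}\}\rfloor$.*

*Proof.* Choose $0<\lambda\le\mu\le\Lambda$ with $\lambda f(\lambda)\ge\frac12\rho\,\mu f(\mu)$. Put
$$\theta=\frac1{2000\,\ell},\qquad a=(1-\theta)\mu,\qquad d=\theta\lambda .$$
Then $a+d\le\Lambda$ and $d/a\le1/1000$. By (1),
$$\frac{af(a)}{df(d)}\le\frac{C\ell}\rho.\tag{8}$$

Let $q+1=\min\{N,\lfloor c_2(\rho/\ell^2)^{1/3}\rfloor\}$, with a small absolute constant $c_2$. We may assume $q\ge1/c_0$, since the claim is trivial otherwise. Let the columns of $Q\in\mathbb R^{(q+1)\times q}$ be an orthonormal basis of $\mathbf 1^\perp$, and let $G$ be a standard Gaussian $q\times q$ matrix. Put
$$B=\frac{\mathbf 1\mathbf 1^*}{q+1}+\vartheta\,QGQ^*,\qquad\vartheta=\frac{c}{q\sqrt{\log q}} .$$

The entries of $QGQ^*$ are centred normal variables of variance at most $1$. By a union bound and (G2), the following holds with probability at least $0.9$: all entries of $B$ are positive, and $\|B^{-1}\|^2\le Cq^3\log q$. On this event, $B$ is doubly stochastic, so $\|B\|=1$.

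Consider the matrix
$$L=\begin{pmatrix}aI&-\sqrt{ad}\,B\\-\sqrt{ad}\,B^*&dI\end{pmatrix},$$
and label the nodes of its first block. A singular value decomposition $B=\sum_is_iu_iv_i^*$ splits $L$ into $2\times2$ blocks. Each block has one eigenvalue $\lambda_i\in[0,d]$ and one in $[a,a+d]$. In particular, $L\in\mathcal L$.

Put $T_0=\sqrt{a/d}\,B^{-1}$. The eigenvector for $\lambda_i$ is $(u_i,Tu_i)$, where
$$Tu_i=(1-\lambda_i/a)\,T_0u_i .$$
The vectors $T_0u_i$ are mutually orthogonal. Thus $\|T\|\le\|T_0\|$, and every $b$ satisfies $\|Tb\|\le\|T_0b\|$ and $\|Tb-T_0b\|\le\|T_0b\|/1000$. We also have $\|T_0b\|\ge\|b\|$. Lemma 5.2 and (8) now give
$$\|y_U-Tb\|\le4\sqrt{\frac{af(a)}{df(d)}}\,\|B^{-1}\|\,\|T_0b\|\le C\sqrt{\frac{\ell q^3\log q}{\rho}}\,\|T_0b\| .$$
Since $\log q\le\ell$, this is at most $\|T_0b\|/1000$ if $c_2$ is small.

Take $b=Qe_1$. Then $T_0b$ is a known multiple of $QG^{-1}e_1$. A successful algorithm therefore finds $G^{-1}e_1$ to relative error $3/1000$, and this happens with probability at least $0.6$. Each MV with $L$ uses one product with $G$ and one with $G^*$. Lemma 5.1 completes the proof. ∎

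**Remark.** (i) The instance above can also be realized by a standard Laplacian on more nodes. Decrease $d$ by at most a factor $2$, so that $a/d$ is an integer. Replace each unlabelled node $j$ by $a/d$ copies, and join each copy to each labelled node $i$ with weight $dB_{ij}$. On signals that are constant on copies, the standard Laplacian of this graph is orthogonally equivalent to $L$. On their orthogonal complement it equals $dI$.

(ii) The exponent $2$ in Proposition 4.2 cannot be lowered. A smaller exponent would improve the exponent $1/3$ in Theorem 4.5, which contradicts Theorem 5.5.

## 6. Computational complexity and storage requirements

Theorems 3.3, 4.5, 5.4 and 5.5 combine to the main result of this work.

**Theorem 6.1.** *Let $\phi$ be completely monotone as in Section 2.1, let $\gamma\ge0$ and $\delta\le\delta_0$, and let $n\ge2N+\chi$. Then*
$$\Big\lfloor\frac{c\,\chi}{\log\ell}\Big\rfloor\le\mathrm{MV}(\mathcal S)\le C\ell^{7/2}(m+\chi)$$
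*and*
$$\big\lfloor c\,\ell^{-2/3}\min\{N,\rho^{1/3}\}\big\rfloor\le\mathrm{MV}(\mathcal L)\le C\ell^{10}\min\{N,\rho^{1/3}\}.$$

For the two standard kernels, the additive term $m$ is absorbed by $\chi$, up to logarithmic factors.

**Example 1.** Let $\phi(\lambda)=(\epsilon+\lambda)^{-s}$ and $\gamma=0$, where $s$ is fixed and $\tau=\Lambda/\epsilon$ is large. Then $\ell=O(\log(n\tau/\delta))$, and the Bernstein estimate used in Lemma 3.1 gives $m=O(\ell\sqrt\tau)$. Since $f(0)/f(\mu)=(1+\mu/\epsilon)^s$, we obtain for $s\ge1$
$$\chi\asymp\min\{N^{1-1/s}\sqrt\tau,\ \tau^{s/2}\},\qquad\rho\asymp\tau^{s-1}.$$
For $s\le1$, we have $\chi\asymp\sqrt\tau$ and $\rho=1$. For the order $s=2$ used in the experiments of [8], Algorithm 1 thus calculates the predictor at the cost of about $\sqrt N$ kernel columns.

**Example 2.** Let $\phi(\lambda)=e^{-t\lambda}$ and $\sigma=\gamma N$, with $e^{-t\Lambda}\le\sigma\le1/(2\omega)$. Then $\ell=O(\log(nt\Lambda/(\sigma\delta)))$, $m=O(\ell\sqrt{t\Lambda})$ and $\kappa\le2/\sigma$. Every admissible $\mu$ in $\chi$ is at least $1/t$. Hence
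$$\chi\le C\sqrt{t\Lambda}\,\min\{N,\sigma^{-1/2}\},\qquad\rho\le2/\sigma .$$
The choices $\lambda=1/t$ and $\mu=\log(1/\sigma)/t$ attain both bounds up to logarithmic factors. In contrast to splines, the cost $mN$ of the block methods is therefore essentially optimal on $\mathcal S$ when $N\le\sigma^{-1/2}$.

| | Spline, $s\ge1$ | Diffusion |
|---|---|---|
| Guarantee for the block methods of [8] | $N\sqrt\tau$ | $N\sqrt{t\Lambda}$ |
| Guarantee for CG | $\tau^{s/2}$ for integer $s$ | $\sqrt{t\Lambda/\sigma}$ |
| $\mathrm{MV}(\mathcal S)$, attained by Algorithm 1 | $\min\{N^{1-1/s}\sqrt\tau,\ \tau^{s/2}\}$ | $\sqrt{t\Lambda}\,\min\{N,\sigma^{-1/2}\}$ |
| $\mathrm{MV}(\mathcal L)$ | $\min\{N,\tau^{(s-1)/3}\}$ | $\min\{N,\sigma^{-1/3}\}$ |

*Table 1. Numbers of MVs for the kernel predictor, up to powers of $\ell$.*

The savings of Algorithm 1 carry over to running time and memory. Given the polynomial coefficients, it needs $O(n)$ further operations per MV and no inner products of length $n$. The coarsest level adds $O(\ell^{3/2}N^3)$ operations. Besides the coefficients, the algorithm stores $O(1)$ vectors of length $n$, $O(J+1)$ vectors of length $N$, and at most one $N\times N$ matrix. The classical block Lanczos method in [8] stores $mnN$ numbers.

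The method of Section 4 solves semidefinite programs with $n\times n$ matrices. Theorem 4.5 is therefore a result on the number of MVs, and we make no claim about its running time. It is relevant for dense or implicitly given graphs, such as those in [1], where the MV is the natural way to access $L$.

## 7. Conclusion

A kernel predictor can be much cheaper than the kernel columns from which it is built. For general symmetric matrices, its cost is governed by $\chi$, and this cost is attained by a deterministic, low-memory Krylov method in which all collocation matrices and preconditioners are positive definite. For nonnegative edge weights, the number of required MVs falls to $\min\{N,\rho^{1/3}\}$, up to logarithmic factors.

We have not optimized these logarithmic factors, and our analysis assumes exact arithmetic. It remains open whether the bound for nonnegative weights can be attained with nearly linear work per MV.
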